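# EQUILIBRIUM THROUGH DIRECT BUYING AND SELLING WHEN ONLY MONEY HAS TO BE ESSENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deride, Jofré and Rockafellar showed that agents who trade in pairs, one good at a time for money, can reach an equilibrium of prices and holdings. Their theorem requires every good to be essential to every agent, preferences to be strongly convex, and trading to proceed in stages regulated by price premiums. They suggested that the scheme would need modification to cope with zero holdings. We prove that it needs none.

Suppose that money is essential and that utilities are continuously differentiable and quasi-concave, with positive marginal utilities. Then all price thresholds converge along every sequence of such trades in which neither party loses and the seller's threshold does not end above the buyer's. If preferences are strictly convex, the holdings converge too. Their limit is an equilibrium under the original scheme, and also under a scheme without premiums in which all pairs keep meeting over all goods. If preferences are strongly convex, the total quantity traded is at most a constant times the initial disequilibrium, and geometrically decreasing premiums give accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ trades, in any order. Examples driven by wealth effects show that strict convexity cannot be dropped for the convergence of holdings, nor strong convexity for the bound on quantity.

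## 1. Introduction

Suppose that agents with holdings of goods and money are left to make their own deals. Whenever one of them values a good more highly than another who has some, a sale can help both. But each sale changes how the two parties value everything else, and it makes them better off, which changes their valuations again. Must this activity settle down? Could the same goods pass back and forth without end, or could progress be choked off as sellers run out of stock?

Such questions have a long history. Uzawa [15] in 1962 studied the stability of utility-improving barter. Feldman [8] in 1973 let pairs of agents exhaust their gains from multigood trades and obtained Pareto optimality of cluster points when one good acts like money. Eckalbar [7] in 1986 turned to exchanges of a single good for money, in continuous time. Axtell [1] in 2005 argued for geometric rates in decentralized exchange, and Flåm [9] in 2016 treated bilateral trades with side payments.

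Our starting point is the 2023 paper of Deride, Jofré and Rockafellar [6]. There each agent has a threshold price for each good and insists on a premium over it when selling, or under it when buying. Trading goes on until no deal is available, and then the premiums are lowered. Theorem 3 of [6] says that each such stage is finite and that holdings and thresholds converge to an equilibrium. It assumes concave $\mathcal C^2$ utilities with a curvature condition, and it assumes that *all goods are essential to all agents*, so that nobody ever sells out of anything. The proof rests on a lower bound for the gain from each single trade, which fails when a seller may have arbitrarily little to sell. A numerical experiment led the authors to conclude that, with zero holdings, the scheme would have to be supplemented to prevent stagnation.

We know of no later work that lifts these restrictions. Related convergence results concern other mechanisms: repeated double auctions (Pennanen [14]), exchange processes on networks (Cassese and Pin [4]), and two agents alternating against an automated market maker (Huang, Wang and Wang [11], 2026).

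Here we estimate whole strings of trades instead of single ones. Only money is required to be essential. We call a sale of one good for money *orderly* if neither party loses and their thresholds for that good have not crossed at its end. The trades of [6] are orderly. For smooth, increasing utilities, our conclusions come at three levels.

- With **convex** preferences, the thresholds converge along every sequence of orderly trades (Theorem 1). The unmodified scheme of [6] has finite stages, its prices converge, and every cluster point of its holdings is an equilibrium at the limit prices (Theorem 2).
- With **strictly convex** preferences, the holdings converge as well. This gives the convergence in [6, Theorem 3] without essentiality of the nonmonetary goods and without second derivatives. Premiums and stages can be discarded if all pairs keep meeting over all goods and split the difference in their thresholds (Theorems 1 and 2).
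- With **strongly convex** preferences, as in [6], any string of orderly trades of total quantity $V$ raises total utility by at least a constant times $V^2$. Moreover $V$ is at most a constant times the net change in holdings, and at most a constant times the disequilibrium at the start (Theorem 3). Geometric rates of convergence follow (Theorem 4).

Some of our tools have forerunners in optimization. When utilities are quadratic and there are no wealth effects, a trade amounts to a relaxed projection. Güntürk and Thao [10] proved that unrestricted products of relaxed projections onto finitely many subspaces of $\mathbb R^N$ have trajectories of finite length, for relaxation parameters bounded away from 0 and 2. Bauschke and Tung [2] extended this to polyhedral cones. Our Lemma 2 is a perturbed estimate of that kind, and it borrows from that literature the induction on the number of directions. Finite termination of pairwise adjustments under bound constraints was studied for quadratic programs by Keerthi and Gilbert [12], and our count of sell-outs resembles the count of "swap steps" by Lacoste-Julien and Jaggi [13]. Bolte and Pauwels [3] showed that coordinate descent on a smooth convex function need not converge. An exchange economy differs from these settings in that the thresholds are generally not the gradient of any one objective in the traded goods. They also move with the agents' utility levels, and Example 3 shows that this effect can by itself generate an infinite quantity of trade.

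Section 2 sets up the model, and Section 3 describes the trades. Convergence is established in Section 4, and volume and speed are taken up in Section 5. The examples in Section 6 mark the limits of the theory.

## 2. Preferences and their price thresholds

We adopt the framework of [6]. The goods are $j=0,1,\ldots,n$, with good 0 being money. Agent $i\in\{1,\ldots,m\}$ has holdings $x_i=(x_{i0},y_i)$ in
$$X_i=\{x_i\in\mathbb R^{n+1}_+ \mid x_{ij}>0 \text{ for } j\in J_i\}.$$
The set $J_i$ of *essential* goods contains 0 and need contain nothing else. The initial holdings $x_i^0\in X_i$ add up to a supply vector $S$ with positive components.

**Utility assumptions.** *Each $u_i$ is quasi-concave and continuously differentiable on $X_i$, with positive partial derivatives, and the set $\{x_i\in X_i\mid u_i(x_i)\ge u_i(x_i^0)\}$ is closed in $\mathbb R^{n+1}$.*

These assumptions are in force throughout. At boundary points, derivatives are understood as continuous extensions from the interior. Two further properties will be used only where they are named.

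- Preferences are *strictly convex* if no $u_i$ is constant on a nontrivial line segment.
- Preferences are *strongly convex* if each $u_i$ is $\mathcal C^2$ and $\nabla^2u_i(x_i)$ is always negative-definite on the subspace orthogonal to $\nabla u_i(x_i)$.

Strong convexity implies strict convexity. The standing assumptions of [6] imply ours, together with strong convexity.

Trading that hurts nobody keeps $x_i$ in the compact convex set
$$C_i=\{x_i\in X_i\mid u_i(x_i)\ge u_i(x_i^0),\ x_i\le S\}.$$
It keeps the allocation $x=(x_1,\ldots,x_m)$ in the compact set $\Omega=\{x\mid x_i\in C_i,\ \sum_i x_i=S\}$.

The marginal utility of money and the *price thresholds* of agent $i$ are
$$\lambda_i(x_i)=\frac{\partial u_i}{\partial x_{i0}}(x_i),\qquad p_{ij}(x_i)=\frac1{\lambda_i(x_i)}\frac{\partial u_i}{\partial x_{ij}}(x_i)\quad (j\ne0),$$
so that $\nabla u_i=\lambda_i\,(1,p_i)$. We collect the $p_i(x_i)$ and the $y_i$ into vectors $p(x)$ and $y$ in $\mathbb R^{mn}$, and we put $U(x)=\sum_iu_i(x_i)$. The Euclidean norm is $|\cdot|$.

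**Lemma 1** (thresholds and gains). *Let $x_i,x_i'\in X_i$ with $u_i(x_i')\ge u_i(x_i)$.*

*(a) One has $(1,p_i(x_i))\cdot(x_i'-x_i)\ge0$, with strict inequality if $u_i(x_i')>u_i(x_i)$.*

*(b) If $(1,p_i(x_i))\cdot(x_i'-x_i)=0$, then $u_i$ and $p_i$ are constant on the segment $[x_i,x_i']$.*

*(c) There is a constant $c>0$ such that, whenever both points lie in $C_i$,*
$$u_i(x_i')-u_i(x_i)\ge c\,(1,p_i(x_i'))\cdot(x_i'-x_i).$$

**Proof.** Quasi-concavity gives $u_i\ge u_i(x_i)$ on the segment, and differentiating at $x_i$ gives the weak inequality in (a). For the strict one, apply the weak one after removing a little money from $x_i'$.

In (b), part (a) rules out $u_i>u_i(x_i)$ on the segment, so $u_i$ is constant there. For any two points $z,z'$ of the segment we then have $(1,p_i(z))\cdot(z'-z)=0$. By (a), $z'$ maximizes $u_i$ among the holdings that cost the same as $z$ at prices $p_i(z)$. At $z'$ the agent has money with which to buy any good, so $p_i(z')\le p_i(z)$. Exchanging $z$ and $z'$ gives equality.

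In (c), let $h=(1,p_i(x_i'))\cdot(x_i'-x_i)$. We may assume $h>0$, and compactness gives a uniform bound $h\le\bar h$. With $e_0$ the unit vector of money, $x_i+he_0$ costs the same as $x_i'$ at prices $p_i(x_i')$. Hence $u_i(x_i+he_0)\le u_i(x_i')$ by (a). Take $c$ to be a common positive lower bound for the $\lambda_i$ on the compact sets $C_i+[0,\bar h]e_0$. ∎

**Equilibrium.** An allocation $x$ and prices $\bar p\in\mathbb R^n$ form an *equilibrium of prices and holdings* if each $x_i$ maximizes $u_i$ among the holdings in $X_i$ having the same value at $(1,\bar p)$. As in [6, Theorem 1], this is equivalent to
$$p_{ij}(x_i)\le\bar p_j\ \text{ for all $i$ and $j\ne0$, with equality when } x_{ij}>0. \tag{2.1}$$
Indeed, (2.1) is the first-order condition for an agent who has money. It is sufficient by Lemma 1(a), because it makes $(1,\bar p)\cdot(x_i'-x_i)\ge(1,p_i(x_i))\cdot(x_i'-x_i)$ for all $x_i'\in X_i$.

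We therefore measure disequilibrium by the continuous function
$$r(x)=\max_{i,\ j\ne0}\ \min\{x_{ij},\,g_{ij}(x)\},\qquad\text{where}\quad g_{ij}(x)=p_j^*(x)-p_{ij}(x_i),\quad p_j^*(x)=\max_ip_{ij}(x_i). \tag{2.2}$$
Since every good has a holder, $x\in\Omega$ is an equilibrium allocation exactly when $r(x)=0$, and its prices are then $p^*(x)$.

## 3. Orderly trading in a single good

A *trade* transfers a quantity $\xi>0$ of a good $j\ne0$ from a seller $s$ to a buyer $b$ against a payment $\pi\xi$. It leads from $x\in\Omega$ to admissible holdings $x'$ with $y'=y+\xi d$, where $d=e_{bj}-e_{sj}$ is a difference of unit vectors in $\mathbb R^{mn}$. Let $D$ be the finite set of all such directions $d$.

**Orderly trades.** *A trade is orderly if the utility of neither party decreases and*
$$p(x')\cdot d=p_{bj}(x_b')-p_{sj}(x_s')\ge0. \tag{3.1}$$

Nothing is required about how the parties meet or share the gain, and $\xi$ may be arbitrarily small. Lemma 1(a) forces $p_{sj}(x_s)\le\pi\le p_{bj}(x_b)$, so $|x'-x|$ is at most a constant times $\xi$. Adding the inequalities of Lemma 1(c) for the two parties cancels the payment and yields
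$$U(x')-U(x)\ge c\,\xi\,p(x')\cdot d. \tag{3.2}$$

**The quantity rule.** Suppose $x_{sj}>0$ and $p_{sj}(x_s)<\pi<p_{bj}(x_b)$. Following [6], let $\xi^+$ be a utility-maximizing quantity for $s$ to sell at price $\pi$, let $\xi^-$ be one for $b$ to buy, and trade $\xi=\min\{\xi^+,\xi^-\}$. The maximizers exist by the closedness assumption. They are positive because both utilities initially increase.

By quasi-concavity, each party's utility is nondecreasing in the quantity up to that party's maximizer. Hence $p_{sj}(x_s')\le\pi\le p_{bj}(x_b')$, and the trade is orderly. One of the parties is at a maximizer, and the buyer's money cannot run out. Therefore
$$p_{sj}(x_s')=\pi,\quad\text{or}\quad p_{bj}(x_b')=\pi,\quad\text{or}\quad x_{sj}'=0. \tag{3.3}$$
In the last case we speak of a *sell-out*. Both of the following schemes use this quantity rule.

**The premium scheme** of [6]. In stage $\nu=0,1,\ldots$ the agents have premiums $\delta_{ij}^\nu>0$, which tend to 0 as $\nu\to\infty$. A trade is available at price $\pi$ if
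$$x_{sj}>0,\qquad p_{sj}(x_s)+\delta_{sj}^\nu\le\pi\le p_{bj}(x_b)-\delta_{bj}^\nu.$$
Available trades are carried out in any order and at any such prices. The stage ends when none is left.

**The meeting scheme.** Fix $\theta\in(0,\frac12]$. Triples $(s,b,j)$ are called one at a time. If $x_{sj}>0$ and the gap $g=p_{bj}(x_b)-p_{sj}(x_s)$ is positive, the two agents trade at any price in $[\,p_{sj}(x_s)+\theta g,\ p_{bj}(x_b)-\theta g\,]$, for instance the midpoint. Otherwise nothing happens. In this scheme nobody has to find out whether trading has stopped elsewhere.

We write $x^k$ for the allocation after $k$ trades. If there are only finitely many trades, the last allocation is repeated.

## 4. Settling into equilibrium

We first show that convergence does not depend on any scheme. A scheme is needed only to ensure that no opportunity is neglected forever.

**Theorem 1** (convergence of all orderly trading). *Under the utility assumptions, the thresholds $p_{ij}(x_i^k)$ converge along every sequence of orderly trades. If one cluster point of $\{x^k\}$ is an equilibrium allocation, then all of them are, with the same prices. If preferences are strictly convex, then $\{x^k\}$ itself converges.*

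**Proof.** We may assume there are infinitely many trades. Let $\xi^k$ and $d^k$ belong to the trade from $x^k$ to $x^{k+1}$. Each sequence $u_i(x_i^k)$ is nondecreasing, so all cluster points give agent $i$ the same utility. Fix a cluster point $\bar x$, put $P=p(\bar x)$, and define on $\Omega$
$$\ell(x)=\sum_i(1,P_i)\cdot(x_i-\bar x_i)=P\cdot(y-\bar y).$$
At any cluster point $\tilde x$, every term of this sum is nonnegative by Lemma 1(a). Lemma 1(b) therefore shows that, for cluster points,
$$\ell(\tilde x)\le0\ \Longrightarrow\ \ell(\tilde x)=0,\quad p(\tilde x)=P,\quad\text{and each $u_i$ is constant on }[\bar x_i,\tilde x_i]. \tag{4.1}$$

*The jumps $p(x^{k+1})-p(x^k)$ tend to 0.* Let $(x',x'')$ be any cluster point of the pairs $(x^k,x^{k+1})$. By (3.1),
$$\sum_i(1,p_i(x_i^{k+1}))\cdot(x_i^k-x_i^{k+1})=-\xi^k\,p(x^{k+1})\cdot d^k\le0 .$$
Hence $\sum_i(1,p_i(x_i''))\cdot(x_i'-x_i'')\le0$. Each term is nonnegative by Lemma 1(a), so each vanishes, and $p(x')=p(x'')$ by Lemma 1(b). The claim follows by compactness.

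*A function that cannot increase while the thresholds are near $P$.* Take any $\varepsilon>0$ so small that every positive number of the form $P\cdot d$, $d\in D$, is at least $4\varepsilon$. Suppose $\|p(x^{k+1})-P\|_\infty\le\varepsilon$. Then
$$P\cdot d^k\le2\,p(x^{k+1})\cdot d^k .$$
This follows from (3.1) if $P\cdot d^k\le0$, and otherwise from $p(x^{k+1})\cdot d^k\ge P\cdot d^k-2\varepsilon$. Now $\ell(x^{k+1})-\ell(x^k)=\xi^kP\cdot d^k$. By (3.2), the function
$$\Phi(x)=\ell(x)+\tfrac2c\,[\,U(\bar x)-U(x)\,]$$
therefore satisfies
$$\Phi(x^{k+1})\le\Phi(x^k)\quad\text{whenever}\quad\|p(x^{k+1})-P\|_\infty\le\varepsilon. \tag{4.2}$$
Note that $\Phi=\ell$ at cluster points and $\Phi(\bar x)=0$.

*The thresholds converge to $P$.* If not, then for some such $\varepsilon$ there are infinitely many $l$ with $\|p(x^l)-P\|_\infty>\varepsilon/2$. Let $k$ run through a subsequence with $x^k\to\bar x$, and let $l(k)$ be the first such $l$ after $k$. Because the jumps tend to 0, for large $k$ the thresholds stay within $\varepsilon$ of $P$ from step $k$ through step $l(k)$. Then (4.2) gives $\Phi(x^{l(k)})\le\Phi(x^k)\to0$. A cluster point $\tilde x$ of the $x^{l(k)}$ thus has $\ell(\tilde x)\le0$ and $\|p(\tilde x)-P\|_\infty\ge\varepsilon/2$, contrary to (4.1).

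It follows that (4.2) applies for all large $k$, so $\Phi(x^k)\to0$. Every cluster point $\tilde x$ therefore has $\ell(\tilde x)=0$. Under strict convexity, (4.1) then gives $\tilde x=\bar x$.

In general, the gaps $g_{ij}$ in (2.2) are the same at all cluster points. Since supplies are conserved, $\ell(\tilde x)=0$ says that $\sum_{i,j}g_{ij}\tilde x_{ij}=\sum_{i,j}g_{ij}\bar x_{ij}$. Such a sum vanishes exactly when $r$ does. Hence $\tilde x$ is an equilibrium allocation if and only if $\bar x$ is, and the prices are $\max_iP_{ij}$ in both cases. ∎

**Theorem 2** (reaching equilibrium with zero holdings allowed). *Under the utility assumptions, every stage of the premium scheme ends after finitely many trades. Moreover $r(x^k)\to0$ in each of the following cases:*

*(a) in the premium scheme;*

*(b) in the meeting scheme, if preferences are strictly convex and every triple is called infinitely often;*

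*(c) almost surely in the meeting scheme, if at each call every triple has conditional probability, given the past, at least some fixed positive number.*

*In each case $p^*(x^k)$ converges to a price vector $\bar p$, and every cluster point of the holdings forms an equilibrium with $\bar p$. If preferences are strictly convex, the holdings converge to a single such allocation.*

**Proof.** Let $M=nm(m-1)/2$. We claim that
$$\begin{gathered}\text{a run of consecutive trades with premiums at least }\delta,\text{ over which}\\ \text{every threshold varies by less than }\delta,\text{ has at most }M\text{ trades.}\end{gathered} \tag{4.3}$$
In such a run, the price of each trade is at distance at least $\delta$ from both parties' thresholds beforehand. Neither threshold can reach it, so by (3.3) every trade is a sell-out.

Let $N_{ij}$ be the number of agents whose threshold for $j$ at the start of the run is strictly higher than that of $i$. When $s$ sells $j$ to $b$, their thresholds differ by at least $2\delta$. So $b$ was strictly higher than $s$ at the start, and $N_{bj}<N_{sj}$. Consider the sum of $N_{ij}$ over the pairs $(i,j)$, $j\neq0$, for which currently $x_{ij}>0$. Each trade removes the term $N_{sj}$ and adds at most the term $N_{bj}$, so the sum drops by at least 1. It is nonnegative and starts at no more than $M$. This proves (4.3).

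If some stage went on forever, its thresholds would converge by Theorem 1, and a tail of that stage would violate (4.3). So all stages are finite.

At the end of stage $\nu$, no holder of a good can sell it to the agent with the highest threshold. Therefore
$$g_{ij}(x)\le2\max\delta^\nu\ \text{ whenever }x_{ij}>0,\qquad\text{and hence}\quad r(x)\le2\max\delta^\nu, \tag{4.4}$$
where $\max\delta^\nu$ is the largest premium of the stage. Some cluster point thus has $r=0$. By Theorem 1 they all do, which proves (a).

In (b), Theorem 1 gives $x^k\to\bar x$. If $r(\bar x)>0$, there are $\varepsilon>0$ and a triple $(s,b,j)$ for which eventually both the seller's stock and the gap exceed $\varepsilon$. By (3.3), each late call of that triple changes a holding by at least $\varepsilon$ or a threshold by at least $\theta\varepsilon$. This contradicts convergence.

In (c), fix $\varepsilon>0$ and consider the event that $r\ge\varepsilon$ just before infinitely many calls. At each such moment some triple has stock and gap at least $\varepsilon$. By Lévy's conditional Borel–Cantelli lemma, almost surely on this event such a triple is called infinitely often. Since the thresholds converge, all but finitely many of these trades are sell-outs that leave a gap of at least $\varepsilon/2$. By (3.2) each raises $U$ by at least $c\varepsilon^2/2$, which is impossible because $U$ is bounded on $\Omega$. So the event has probability 0.

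The remaining assertions follow from Theorem 1 and the continuity of $r$. ∎

**Remark about the reported stagnation.** In the run of [6, Example 3] that is described as a failure, the agents stop at a boundary allocation. They agree on good 2 and have thresholds 17.4484 and 21.0987 for good 1. By (2.1), this is an equilibrium if the first agent holds none of good 1. The stopping test in [6, Algorithm 1] asks that all thresholds agree, so it would not recognize such an equilibrium. This seems the likely explanation of the report, although the final holdings are not tabulated there and we have not repeated the computation.

## 5. Volume of trade and speed of approach

The *volume* of a string of consecutive trades is the sum of their quantities. It could conceivably be much larger than the net change in holdings, since goods can be resold many times. A gain of order $\xi^2$ from each trade does not exclude this, because $\sum(\xi^k)^2$ can be finite while $\sum\xi^k$ is infinite. The following theorem does exclude it.

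**Theorem 3** (bounds on volume). *Let preferences be strongly convex. There is a constant $K$, depending only on the utility functions and the initial holdings, such that every finite string of orderly trades leading from any $x\in\Omega$ to $x'$ has volume $V$ satisfying*
$$V^2\le K\,[\,U(x')-U(x)\,],\qquad V\le K\,|x'-x|,\qquad V\le K\,r(x). \tag{5.1}$$
*In particular, every infinite sequence of orderly trades from $x$ has total volume at most $Kr(x)$.*

The proof compares the thresholds with a linear model in which wealth effects enter as disturbances.

**Lemma 2** (linear model with disturbances). *Let $D$ be a finite set of nonzero vectors in $\mathbb R^N$, and let $\mathcal H$ be a compact set of symmetric positive-definite matrices. There is a constant $K_0$ with the following property. Suppose $H\in\mathcal H$ and, for $k=1,\ldots,l$,*
$$q^{k+1}=q^k-\xi^kHd^k+w^k,\qquad\xi^k>0,\quad d^k\in D,\quad q^{k+1}\cdot d^k\ge0. \tag{5.2}$$
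*Then $\sum_k\xi^k\le K_0(\sqrt E+W)$, where*
$$E=\sum_k\Big[\xi^k\,q^{k+1}\cdot d^k+\tfrac12(\xi^k)^2\,d^k\cdot Hd^k\Big],\qquad W=\sum_k|w^k|.$$

**Proof.** Put $z^k=H^{-1/2}q^k$, and let $F$ be the set of unit vectors $H^{1/2}d/|H^{1/2}d|$ with $d\in D$. There is $\gamma\in(0,\frac12]$, independent of $H$, such that
$$\max_{f\in F'}|z\cdot f|\ge2\gamma|z|\quad\text{for all nonempty }F'\subset F\text{ and }z\in\operatorname{span}F'. \tag{5.3}$$
To see this, write $z=H^{1/2}v$ with $v$ in the span of the corresponding set $D'\subset D$, and normalize $|v|=1$. The ratio $\max_{d\in D'}|v\cdot Hd|/(|H^{1/2}v||H^{1/2}d|)$ is positive because $v\cdot Hv>0$, and it is continuous on a compact set of pairs $(v,H)$.

Consider polygonal paths with finitely many segments, each labeled *regular* or *free*. A regular segment must run in a direction $-f$ with $f\in F$, and have $z\cdot f\ge0$ all along it. Free segments are unrestricted. For the rest of this proof, $V$ and $W$ denote the total lengths of the regular and the free segments, and $E$ denotes the total decrease of $\frac12|z|^2$ on the regular ones. We will show that
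$$V\le K'(\sqrt E+W),\quad\text{with $K'$ depending only on $\gamma$ and the cardinality of $F$.} \tag{5.4}$$

This implies the lemma. Join $z^k$ to $z^k+H^{-1/2}w^k$ by a free segment, and join that point to $z^{k+1}$. The second segment is regular by (5.2), and the decrease of $\frac12|z|^2$ on it is the $k$th term of the sum $E$ in the lemma. The two lengths are comparable to $|w^k|$ and $\xi^k$, uniformly over $\mathcal H$.

We prove (5.4) by induction on the cardinality of $F$. It is trivial for empty $F$. Let $K''$ be a constant that works for all proper subsets of $F$, and put $A=2K''+1$. Projecting the path onto $\operatorname{span}F$ preserves regularity, $V$ and $E$, and does not increase $W$. So assume that the path lies in that span, and parametrize it by arc length as $z(t)$, $0\le t\le T=V+W$. We may assume $T>0$. For a subinterval $I$ of length $|I|$, let $V(I)$, $W(I)$ and $E(I)$ refer to the corresponding subpath. Then $E(I)$ is the integral of $z\cdot f$ over the regular parts of $I$.

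*Step 1: short intervals.* We claim that
$$|I|\le A\big(\sqrt{E(I)}+W(I)\big)\quad\text{if }0<|I|\le\gamma|z(t_0)|\text{ for some }t_0\in I. \tag{5.5}$$
By (5.3), some $f^*\in F$ has $|z(t_0)\cdot f^*|\ge2|I|$, and hence $|z\cdot f^*|\ge|I|$ throughout $I$. Let $V^*$ be the length of the regular parts of $I$ with direction $-f^*$. Then $(V^*)^2\le V^*|I|\le E(I)$. Relabel those parts as free. The induction hypothesis gives
$$V(I)-V^*\le K''\big(\sqrt{E(I)}+W(I)+V^*\big).$$
Since $|I|=V(I)+W(I)$, this yields (5.5).

*Step 2: length against radius.* Let $R=\max_t|z(t)|$ and $B=2A^2/\gamma+2A$. We claim that
$$T\le B(R+W). \tag{5.6}$$
The norm $|z|$ decreases on regular segments. Let $G(I)$ be its total decrease over the regular parts of $I$. On free segments $|z|$ gains at most $W$ in all, so $G([0,T])\le R+W$.

Call $I=[t,t']\subset[0,T]$ a *window* if $|I|=\gamma|z(t)|>0$. On a window we have $0<|z|\le2|I|/\gamma$, so $E(I)\le2|I|G(I)/\gamma$. Therefore $A\sqrt{E(I)}\le\frac12|I|+A^2G(I)/\gamma$, and (5.5) gives
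$$|I|\le(2A^2/\gamma)\,G(I)+2A\,W(I). \tag{5.7}$$

The path passes through 0 at only finitely many times, and these cut $[0,T]$ into finitely many pieces. In each piece, start arbitrarily close to its left end and lay windows end to end. A window contains no zero of $z$, and windows can accumulate only at a zero. So they fill the rest of the piece, except that in the last piece they may stop within $\gamma R$ of $T$. Summing (5.7) gives $T\le(2A^2/\gamma)(R+W)+2AW+\gamma R$, which implies (5.6).

*Step 3: conclusion.* If $R\le T/(2B)$, then (5.6) gives $T\le2BW$. Otherwise choose $I\subset[0,T]$ of length $\gamma T/(2B)$ containing a time at which $|z|=R$. Then (5.5) gives $T\le(2AB/\gamma)(\sqrt E+W)$. In both cases (5.4) holds with $K'=2AB/\gamma$. ∎

**Proof of Theorem 3.** The letter $C$ will denote various constants that depend only on the utility functions and the initial holdings. Write the string as $x=x^1,\ldots,x^{l+1}=x'$, with $l\ge1$. Let $\Delta^k$ denote the change in the $k$th trade, and $\Delta$ the change over the whole string.

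*Step 1: preliminary estimates.* We use a classical rescaling; cf. Debreu [5]. The hessian of $-e^{-\mu u_i}$ is a positive multiple of $\nabla^2u_i-\mu\nabla u_i\nabla u_i^{T}$. By strong convexity and compactness, it is negative-definite throughout $C_i$ when $\mu$ is large. This rescaling affects neither the thresholds nor orderliness, and it changes utility increments only by factors bounded above and away from 0. We may therefore assume that, for some $a>0$ and all $z,z'\in C_i$,
$$\nabla u_i(z')\cdot(z'-z)+a|z'-z|^2\ \le\ u_i(z')-u_i(z)\ \le\ \nabla u_i(z)\cdot(z'-z)-a|z'-z|^2.$$
Apply the left inequality to a single trade and the right one to the whole string. In each case divide by the marginal utility of money and sum over the agents. The money terms cancel and all utility increments are nonnegative, so
$$\xi^k\,p(x^{k+1})\cdot d^k+(\xi^k)^2\le C\,\Delta^kU, \tag{5.8}$$
$$\Delta U+|\Delta x|^2\le C\,p(x)\cdot\Delta y=-C\,g\cdot\Delta y. \tag{5.9}$$
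Here $g=(g_{ij}(x))$, and the last equality holds because supplies are conserved.

Next, let $\tilde g$ be any vector with $0\le\tilde g_{ij}\le\min\{g_{ij},\Gamma\}$. For each $(i,j)$, either $\tilde g_{ij}\le g_{ij}\le r(x)$ or $-\Delta y_{ij}\le x_{ij}\le r(x)$. Hence
$$-\tilde g\cdot\Delta y\le mn\,r(x)\max\{\Gamma,|\Delta y|\}. \tag{5.10}$$
Put $\rho=\min\{|\Delta x|,r(x)\}$. Since $g$ and $\Delta y$ are bounded, (5.9) and (5.10) with $\tilde g=g$ show that
$$\Delta U\le C\rho. \tag{5.11}$$
Finally, $p_i$ is $\mathcal C^1$ on $C_i$ and $|\Delta^kx|\le C\xi^k$. So there is $L>0$ such that an orderly trade of quantity $\xi$ moves each threshold by at most $L\xi$.

*Step 2: separating out the wealth effects.* In this step $p_i$, $\lambda_i$ and all derivatives are evaluated at the starting holdings $x_i$. Define the linear map $Z_i\eta=(-p_i\cdot\eta,\ \eta)$ from $\mathbb R^n$ onto the subspace orthogonal to $\nabla u_i$. Differentiating the thresholds gives the Jacobian $\nabla p_i=\lambda_i^{-1}Z_i^T\nabla^2u_i$. Thus
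$$H_i=-\nabla p_i\,Z_i=-\lambda_i^{-1}Z_i^T\nabla^2u_i\,Z_i$$
is symmetric and positive-definite. The block-diagonal matrix $H$ with blocks $H_i$ stays in a compact set of such matrices as $x$ ranges over $\Omega$.

The whole string lies within $CV$ of $x$. By uniform continuity of $\nabla p_i$ and $\nabla u_i$ on $C_i$, there is a function $\omega$, independent of the string, with $\omega(V)\to0$ as $V\to0$ and
$$|\Delta^kp_i-\nabla p_i\,\Delta^kx_i|\le\omega(V)\xi^k,\qquad|\Delta^ku_i-\lambda_i(1,p_i)\cdot\Delta^kx_i|\le\omega(V)\xi^k.$$
Substitute the identity $\Delta^kx_i=Z_i\Delta^ky_i+[(1,p_i)\cdot\Delta^kx_i]\,e_0$ into the first estimate, and use the second to bound the bracket. We find that $q^k=p(x^k)$ satisfies (5.2) with $|w^k|\le C(\omega(V)\xi^k+\Delta^kU)$. Since no utility ever falls, these wealth effects add up to a multiple of the total gain:
$$W\le C(\omega(V)V+\Delta U). \tag{5.12}$$

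By (5.8) we have $E\le C\Delta U$. As $\Delta U$ is bounded, Lemma 2 gives $V\le C(\sqrt{\Delta U}+\omega(V)V)$. Hence there is $V_0>0$ such that
$$V^2\le C\,\Delta U\quad\text{when }V\le V_0. \tag{5.13}$$

*Step 3: compressing large gaps.* For each good $j$, arrange the starting thresholds $p_{ij}(x_i)$ in decreasing order. Shorten to $3LV$ every difference between neighbors that exceeds $3LV$. Let $\tilde g_{ij}$ be the resulting distance of agent $i$ from the top, so that $0\le\tilde g_{ij}\le\min\{g_{ij},3mLV\}$. Put
$$\tilde q^k=-\tilde g+p(x^k)-p(x).$$
For $d\in D$, the numbers $-\tilde g\cdot d$ and $p(x)\cdot d$ are either equal, or have the same sign and absolute values at least $3LV$. Also $|(p(x^k)-p(x))\cdot d|\le2LV$. So $\tilde q^k\cdot d$ always has the same sign as $p(x^k)\cdot d$. Thus the $\tilde q^k$ also satisfy (5.2), with the same $w^k$.

Let $\tilde E$ be the corresponding sum in Lemma 2. With $\eta^k=y^k-y$ we have
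$$\xi^kd^k=\eta^{k+1}-\eta^k,\qquad\tilde q^{k+1}=-\tilde g-H\eta^{k+1}+\sum_{h\le k}w^h.$$
The quadratic terms telescope, leaving
$$\tilde E=-\tilde g\cdot\Delta y-\tfrac12\Delta y\cdot H\Delta y+\sum_k\xi^kd^k\cdot\sum_{h\le k}w^h\ \le\ -\tilde g\cdot\Delta y+\sqrt2\,VW.$$
The term $-\tilde g\cdot\Delta y$ is at most $CV|\Delta x|$, since $|\tilde g|\le CV$. It is also at most $CVr(x)$, by (5.10) and $|\Delta y|\le\sqrt2\,V$.

Lemma 2 now gives $V\le C\big(\sqrt{V(\rho+W)}+W\big)$, and hence $V\le C(\rho+W)$. Insert (5.12) and (5.11), and decrease $V_0$ if necessary to absorb the term $\omega(V)V$. This yields
$$V\le C\rho\quad\text{when }V\le V_0.$$
Together with (5.13), this proves (5.1) for $V\le V_0$.

*Step 4: long strings.* Let $V>V_0$. Cut the string into blocks, closing each block as soon as its volume $V'$ reaches $V_0/2$. If $V'\le V_0$, the block raises $U$ by at least $V'V_0/(2C)$, by (5.13). If $V'>V_0$, its last trade has quantity above $V'/2$, and the block raises $U$ by at least $V'V_0/(4C)$, by (5.8). The closed blocks carry more than half of the volume, so $V\le C\Delta U$. All three bounds in (5.1) now follow from (5.11) and the boundedness of $\Delta U$. ∎

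The third bound in (5.1) is also a stability property. Orderly trading that starts near an equilibrium stays near it and involves little volume, however long it continues. We now derive rates from it. In the meeting scheme, a *round* is any stretch of calls that includes every triple at least once. Rounds may be arbitrarily long.

**Theorem 4** (rates of convergence). *Let preferences be strongly convex, and let $\bar x$ be the limit of the holdings. The constants below do not depend on the order of the trades or on the admissible prices chosen.*

*(a) A stage of the premium scheme that starts at $x$, with all premiums at least $\delta$, has at most $C(1+r(x)/\delta)$ trades.*

*(b) If $\delta_{ij}^\nu=\beta^\nu\delta_{ij}^0$ with $0<\beta<1$, the number of trades per stage is bounded. There is then $\tau\in(0,1)$ such that, after $k$ trades,*
$$|x^k-\bar x|+|p(x^k)-p(\bar x)|\le C\tau^k.$$

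*(c) In the meeting scheme there is $\tau\in(0,1)$ such that, at any time after $\nu$ successive rounds, the same error is at most $C\tau^\nu$.*

**Proof.** At any moment the error is at most a constant times the volume still to be traded. By Theorem 3, that volume is at most $K$ times the current value of $r$.

In (a), the thresholds vary by less than $\delta$ over any run of volume less than $\delta/L$. By (4.3), any $M+1$ consecutive trades must therefore have volume at least $\delta/L$. So a stage of volume $V$ has at most
$$(M+1)(1+LV/\delta) \tag{5.14}$$
trades, and $V\le Kr(x)$.

In (b), stage $\nu$ starts with $r\le C\beta^\nu$. This holds by (4.4) for $\nu\ge1$, and by compactness for $\nu=0$. By (a), there is a common bound $N_0$ on the number of trades in a stage. If trade $k+1$ occurs in stage $\nu$, then $k+1\le(\nu+1)N_0$, and the volume remaining at $x^k$ is at most $KC\beta^\nu$. If there is no such trade, then $x^k=\bar x$. So $\tau=\beta^{1/N_0}$ will do.

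In (c), suppose a round starts with $r=r(x)>0$. Choose a triple whose stock and gap are both at least $r$, and put $c_1=\min\{\frac12,\theta/(2L)\}$. Suppose the round had volume less than $c_1r$. When the triple is called, its stock and gap would still be at least $r/2$. By (3.3), the resulting trade would either sell out that stock or move a threshold by at least $\theta r/2$. Either way its quantity would be at least $c_1r$, a contradiction.

So the round has volume at least $c_1r$, out of a remaining volume of at most $Kr$. Taking $K\ge1$, each round multiplies the remaining volume by at most $\tau=1-c_1/K$. ∎

**Remark about constants.** The constant in Lemma 2 grows very fast with $mn$, and we have not tried to optimize it. For stages of the premium scheme after the first, there is also a direct bound. Let $\delta$ be the smallest premium of the stage and $\delta'$ the largest premium of the preceding one. Each trade ends with a gap of at least $2\delta-2L\xi$, so (5.8) gives $\delta V\le C\Delta U$. By (4.4) and (5.9),
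$$\Delta U\le\sum_{i,j}\big(2C\delta'|\Delta y_{ij}|-|\Delta y_{ij}|^2\big)\le C^2mn\,\delta'^2.$$
By (5.14), the stage then has $O\big(m^3n^2(1+\delta'/\delta)^2\big)$ trades. The implied constant involves only bounds on the derivatives and curvature of the individual utilities over the sets $C_i$.

## 6. Examples at the limits of the theory

All of our examples have two agents and two nonmonetary goods, each in supply 4. The supply of money is $2\Lambda$, and only money is essential. Allocations of the goods are described by $t_j=x_{1j}-2=2-x_{2j}\in[-2,2]$.

Let $f$ be an even, convex $\mathcal C^\infty$ function on $[-2,2]$ with $f(0)=0$, to be specified in each example. Extend $8t-f(t)$ to a bounded $\mathcal C^\infty$ function $\varphi_f$ on $[-2,\infty)$, with $\varphi_f'>0$ everywhere and $\varphi_f''<0$ beyond 2. Let $\varphi$ be such a function for $f(t)=t^2/2$. Let $\chi$ be $\mathcal C^\infty$, with $\chi(t)=t$ on $[-2,3]$ and $\chi=0$ on $[4,\infty)$. Put
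$$u_2(x_2)=x_{20}-\Lambda+\varphi_f(x_{21}-2)+\varphi(x_{22}-2),$$
and let $u_1(x_1)$ be the solution $v$ of
$$v=x_{10}-\Lambda+\varphi_f(x_{11}-2)+h(v)\chi(x_{11}-2)+\varphi(x_{12}-2).$$

The $\mathcal C^\infty$ function $h$ introduces a wealth effect. If $h$ and $h'$ are uniformly small, the solution $v$ is unique and smooth, and each function $\varphi_f+h(v)\chi$ is concave with positive derivative. The upper level sets of $u_1$ are then convex. For large $\Lambda$ and initial money holdings near $\Lambda$, the utility assumptions hold. Preferences are strictly convex if $f$ is. On allocations we have
$$u_1+u_2=h(u_1)t_1-2f(t_1)-t_2^2,\qquad p_{11}-p_{21}=h(u_1)-2f'(t_1),\qquad p_{12}-p_{22}=-2t_2. \tag{6.1}$$

**Example 1** (the counts in Theorem 4 have the right order). *Take $h=0$ and $f(t)=t^2/2$, so that preferences are strongly convex. Start at $t=(1,0)$, and let every trade take place at the seller's asking price.*

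The thresholds for good 1 are $8-t_1$ and $8+t_1$. With a common premium $\delta$, a trade is available as long as $t_1\ge\delta$, and it lowers $t_1$ by exactly $\delta$. The first stage thus has $\lfloor1/\delta\rfloor$ trades. With premiums $\delta^\nu=2\cdot3^{-\nu-1}$, each stage has one trade, and $t_1=3^{-k}$ after $k$ trades. So neither the order $1/\delta$ in Theorem 4(a) nor the order $\log(1/\varepsilon)$ coming from Theorem 4(b) can be lowered. By comparison, the single-trade estimate of [6, Theorem 2] gives order $1/\delta^2$ for a stage.

**Example 2** (crossed thresholds, and bundles). *In the same economy, Theorem 1 fails if thresholds may cross, and it fails if two goods may be traded at once.*

Here $U=-|t|^2$, so any move that reduces $|t|$ benefits both agents under a suitable payment. If (3.1) is dropped, the nonconvergent sequence $t^k=((-1)^k(1+2^{-k}),\,0)$ is allowed.

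For bundles, start at $t^0=(1,0)$. Let $t^{k+1}$ be the projection of $t^k$ onto the ray obtained by turning $t^k$ counterclockwise through the angle $1/(k+1)$. Then $t^{k+1}\cdot(t^k-t^{k+1})=0$, so after each trade the agents put equal money values on the bundle exchanged. The norms $|t^k|$ decrease to a positive limit while the angles add up to infinity. Holdings and thresholds circle forever.

**Example 3** (endless trading from wealth effects). *With $\mathcal C^\infty$ convex preferences, orderly trading can have nonconvergent holdings. With $\mathcal C^\infty$ strictly convex preferences, it can have infinite volume.*

Take $h(v)=\kappa e^{-1/|v|}\cos(\pi/v)$, with $h(0)=0$ and $\kappa\in(0,1)$ small; here $\pi$ is the usual constant. For $v_k=-1/k$ we have $h(v_k)=(-1)^k\kappa e^{-k}$. We treat two cases together:

- (i) $f=0$ and $t_1^k=(-1)^k$;
- (ii) $f'(t)=\frac\kappa2e^{-1/t}$ for $t>0$, so that $f$ is strictly convex, and $t_1^k=(-1)^k/k$.

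In both cases the concave function $F_k(t)=h(v_k)t-2f(t)$ satisfies $(-1)^kF_k'(t_1^k)\ge0$. Consequently $0\le F_k(t_1^k)\le\kappa e^{-k}$, and $F_k(t_1^{k-1})\le0$ for $k\ge2$. Put
$$t_2^k=\big(1/k+F_k(t_1^k)\big)^{1/2}.$$
This sequence is strictly decreasing, because $\kappa e^{-k}<1/(k-1)-1/k$.

Start at $(t_1^1,t_2^1)$, and always distribute the money so that $u_2=0$. By (6.1), $u_1$ is then the zero of the increasing function
$$v\mapsto v-h(v)t_1+2f(t_1)+t_2^2 .$$
At $(t_1^k,t_2^k)$ this zero is $v_k$. At $(t_1^{k-1},t_2^k)$ the function is negative at $v_{k-1}$ and nonnegative at $v_k$, so its zero lies in $(v_{k-1},v_k]$. Hence nobody loses in either of the two trades
$$(t_1^{k-1},t_2^{k-1})\ \to\ (t_1^{k-1},t_2^k)\ \to\ (t_1^k,t_2^k).$$
By (6.1), the first trade satisfies (3.1) because $t_2^k>0$, and the second because $(-1)^kF_k'(t_1^k)\ge0$. So all the trades are orderly.

In case (i) the holdings of good 1 oscillate forever, although the thresholds converge as Theorem 1 requires. In case (ii) the holdings converge, but the volume is at least $\sum_{k\ge2}1/k=\infty$. Thus strict convexity cannot be omitted from the last assertion of Theorem 1, and it cannot replace strong convexity in Theorem 3.
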